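# The Worst-Case Exponent of Ball Cuts for Unary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unary program is a linear program in $d$ variables with the side condition that an affine $n\times n$ matrix function has the form $xx^T$. Horst and Raber proved that outer approximation converges if a suitable ball is removed around every iterate. For fixed $n$ and $d<n(n+1)/2$, and for normalized data, we determine the worst-case exponent of this scheme. It reaches accuracy $\varepsilon$ within $O(\varepsilon^{-\kappa})$ iterations, up to a power of $\log(1/\varepsilon)$, where $\kappa=\kappa(n,d)$ is explicit. No method which discards points only through balls that are centered in the polytope and free of unary matrices has a smaller exponent, even if the semidefinite relaxation is supplied at no cost. For $4\le d\le n$ the worst-case order is exactly $\varepsilon^{-(d+1)/2}$. The upper bound is also attained with linear subproblems, while partitioning in the space of $x$ achieves at most half the exponent.

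**Key words:** Unary programs, Rank-one constraints, Outer approximation, Lower bounds, Covering numbers

## 1. Introduction

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n\ge2$, equipped with the trace inner product and the Frobenius norm, and let $\mathcal U_n=\{xx^T:x\in\mathbb R^n\}$ be the set of *unary* matrices. A *unary program* is a problem

$$\min\{h^Tz:\ z\in P,\ U(z)\in\mathcal U_n\},\qquad U(z)=U^0+\sum_{i=1}^d z_iU^i, \tag{1.1}$$

where $P\subset\mathbb R^d$ is a nonempty polytope and $U^i\in\mathcal S_n$. With eigenvalues indexed increasingly, the violation of the side condition is measured by

$$\delta(z)=\max\{-\lambda_1(U(z)),\ \lambda_{n-1}(U(z))\}.$$

Ramana (1993) used (1.1) to reformulate all-quadratic optimization problems and proposed a cutting plane method without a convergence guarantee. Horst and Raber (1998) observed that, for orthonormal $U^1,\dots,U^d$, each of the inequalities

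$$\|z-z^j\|_2\ge\delta(z^j),\qquad \|z-z^j\|_\infty\ge\delta(z^j)/\sqrt d \tag{1.2}$$

is a valid cut at an iterate $z^j$. In their *basic scheme*, the next iterate minimizes $h^Tz$ over the points of $P$ which satisfy all previous cuts. They proved that its accumulation points are feasible and derived two polyhedral versions, but gave no rate.

Our aim is to find the worst-case rate and to decide whether larger balls or better centers can improve it. Throughout, $1\le d<n(n+1)/2$. We write $\mathcal C(n,d)$ for the class of programs (1.1) with orthonormal $U^1,\dots,U^d$ and with $\|U(z)\|_F\le2$ on $P$. The last condition only fixes the scale. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $n$ and $d$ alone.

Call a pair of integers $(a,k)$ *admissible* if

$$1\le a\le k\le n\quad\text{and}\quad D(a,k):=ak-\tfrac12a(a-1)\le d,$$

and set

$$\kappa=\kappa(n,d)=\max\left\{\frac{a+k}{2}:\ (a,k)\text{ admissible}\right\}. \tag{1.3}$$

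Let $\mu$ be the number of *optimal* pairs, that is, of maximizers in (1.3), and put

$$\ell(r)=1+|\ln r|,\qquad \varphi(r)=r^{-\kappa}\ell(r)^{\mu-1}.$$

We prove that, on every program in $\mathcal C(n,d)$, the basic scheme has $O(\varphi(\varepsilon))$ iterates with $\delta(z^j)>\varepsilon$. Conversely, for every small $\varepsilon$, some program in $\mathcal C(n,d)$ with a box $P$ requires $\Omega(\varepsilon^{-\kappa})$ balls. This holds for any choice of centers in $P$, and even when each radius is enlarged to the full distance from $\mathcal U_n$. Balls of that radius are the oracle balls of Bienstock et al. (2020).

The closest complexity result known to us is that of Göß et al. (2024). They study cuts of the type (1.2) for black-box Lipschitz constraints, where the order is $\varepsilon^{-d}$. Counting iterations by packing level sets is a standard device of Lipschitz optimization (cf. Perevozchikov, 1990; Bachoc et al., 2021). Exponents near $d/2$ are familiar from the cluster problem, where they are derived from growth conditions at a minimizer (Du and Kearfott, 1994; Kannan and Barton, 2017). We assume no such condition. The affine space $U(\mathbb R^d)$ may touch $\mathcal U_n$ to high order and along a singular set, so that tube formulas for the whole matrix space (Cazzaniga et al., 2024) do not apply. The main work is a covering estimate which is uniform over all these affine spaces.

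Formula (1.3) was suggested by three known results: the semicontinuity of singularity exponents (Demailly and Kollár, 2001), their computation for monomial ideals (Howald, 2001), and the extremal graphs in the matching theorem of Erdős and Gallai (1959). Our proofs are elementary and use none of them.

Section 2 collects preliminaries and specifies the methods to which the lower bounds apply. Section 3 proves the covering estimate. Section 4 derives the iteration bounds and a version with linear subproblems. It also shows that one convergence statement of Horst and Raber needs a correction. The lower bounds follow in Section 5. Section 6 treats all-quadratic problems and partitioning in the space of $x$, and Section 7 concludes.

## 2. Preliminaries and the approach of Horst and Raber

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Frobenius norm, and $E_{ij}=e_ie_j^T$. Orthonormality gives $\|U(z)-U(y)\|=|z-y|$. Let $\rho(z)$ be the distance from $U(z)$ to $\mathcal U_n$.

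LEMMA 2.1. *The function $\delta$ is 1-Lipschitz, and $\delta\le\rho\le\sqrt n\,\delta$. Moreover, for each $z$ there is an $x$ with $|x|^2\le\|U(z)\|$ and $\|U(z)-xx^T\|\le\sqrt n\,\delta(z)$.*

*Proof.* Weyl's inequality yields $|\lambda_i(M)-\lambda_i(M')|\le\|M-M'\|$. This proves the Lipschitz property and, with $M'$ unary, $\delta\le\rho$. Let $u$ be a unit eigenvector for $\lambda_n=\lambda_n(U(z))$, and set $x=\sqrt{\max\{\lambda_n,0\}}\,u$. All eigenvalues of $U(z)-xx^T$ lie in $[-\delta(z),\delta(z)]$, which gives the remaining assertions. □

For $y\in P$ let
$$B(y)=\{z:|z-y|\le\rho(y)\}.$$
Its radius is that of the largest matrix ball about $U(y)$ whose interior misses $\mathcal U_n$. Put
$$v_\varepsilon=\min\{h^Tz:z\in P,\ \delta(z)\le\varepsilon\},\qquad \min\emptyset=+\infty .$$
An *$\varepsilon$-certificate* is a finite family of balls $B(y)$, $y\in P$, which covers $\{z\in P:h^Tz<v_\varepsilon\}$.

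Consider a method which discards, in each iteration, only points of one such ball. Suppose that it stops when nothing is left, or when a minimizer $\hat z$ over the remaining points satisfies $\delta(\hat z)\le\varepsilon$. In the second case $h^T\hat z\ge v_\varepsilon$. Hence, in both cases, the balls it has used form an $\varepsilon$-certificate.

This applies to the basic scheme and to Algorithms 2 and 3 of Horst and Raber (1998), with the stopping rule of their Section 7. Indeed, the cubes and simplices removed by those algorithms, including the simplex removed by their additional cut (6.9), lie in the ball of radius $\delta(z^j)$ about $z^j$.

We next evaluate (1.3) in two ranges.

LEMMA 2.2.

(i) *If $d\le n$, then $\kappa=(d+1)/2$, and $\mu=1$ unless $d=3$.*

(ii) *If $n\to\infty$ and $2d/n^2\to\theta\in(0,1]$, then*
$$\frac{\kappa}{n}\to\begin{cases}1-\frac12\sqrt{1-\theta},&\theta\le 9/25,\\ \sqrt\theta,&\theta\ge9/25.\end{cases}$$

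*Proof.* For $1\le a\le k$ we have
$$D(a,k)-(a+k-1)=(a-1)(k-1-a/2)\ge0,$$
with equality only for $a=1$ or $a=k=2$. Since $(1,d)$ is admissible when $d\le n$, assertion (i) follows.

For (ii), note that $2D(a,k)=k^2-(k-a)^2+a$. By scaling and rounding, the limit is the maximum of $(\alpha+\gamma)/2$ subject to $0\le\alpha\le\gamma\le1$ and $\gamma^2-(\gamma-\alpha)^2\le\theta$. For $\gamma\le\sqrt\theta$ the objective is at most $\sqrt\theta$. For $\gamma\ge\sqrt\theta$ the best $\alpha$ gives $\gamma-\frac12\sqrt{\gamma^2-\theta}$. This function is convex, so it is largest at $\gamma=\sqrt\theta$ or $\gamma=1$. Comparing the two values proves (ii). □

## 3. Nearly unary matrices in an affine subspace

Let $N(G,r)$ be the least number of sets of diameter at most $r$ which cover $G$. All our spaces have bounded dimension, so changing $r$ by a constant factor changes $N(G,r)$ by at most a constant factor. We want to estimate this number for

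$$Z(r)=\{z\in\mathbb R^d:\ \|U(z)\|\le2,\ \delta(z)\le r\}.$$

Let $L$ be the span of $U^1,\dots,U^d$, and let $\Pi$ be the orthogonal projection of $\mathcal S_n$ onto $L^\perp$. Write $x\circ v=\frac12(xv^T+vx^T)$. Then

$$\frac{|x||v|}{\sqrt2}\le\|x\circ v\|\le|x||v|,\qquad xx^T-yy^T=(x+y)\circ(x-y). \tag{3.1}$$

Define $J_x:\mathbb R^n\to\mathcal S_n$ by $J_xv=\Pi(x\circ v)$. Let $\sigma_1(x)\le\dots\le\sigma_n(x)\le|x|$ be its singular values.

The set of nearly unary matrices can be thick only where $J_x$ has many small singular values. The next two lemmas show that all such points $x$ lie close to one linear subspace of small dimension.

LEMMA 3.1. *Let $1\le a\le k\le n$ and $D(a,k)>d$. If $\sigma_k(x^i)\le t$ for $i=1,\dots,a$, then the smallest singular value $s$ of the $n\times a$ matrix $X=(x^1,\dots,x^a)$ satisfies $s\le\sqrt{2a}\,t$.*

*Proof.* Choose $k$-dimensional subspaces $T_i$ on which $\|J_{x^i}v\|\le t|v|$. For $V=(v^1,\dots,v^a)$ with $v^i\in T_i$, put
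$$\Phi(V)=\sum_i x^i\circ v^i=\tfrac12(XV^T+VX^T).$$
Then $\|\Pi\Phi(V)\|\le t\sqrt a\,\|V\|$.

Take a singular value decomposition $X=O\Sigma R^T$, with square orthogonal $O,R$ and singular values $s_1,\dots,s_a\ge s$. Let $V'=O^TVR$. The matrices $V$ under consideration form a space of dimension $ak$. Symmetry of the upper $a\times a$ block of $V'$ amounts to $a(a-1)/2$ linear conditions, and $\Phi(V)\perp L$ to $d$ more. Since $D(a,k)>d$, some $V\ne0$ satisfies them all.

For this $V$, the $(i,j)$ entry of the symmetric matrix $O^T\Phi(V)O$ is $\frac12(s_i+s_j)V'_{ij}$ if $i,j\le a$, and $\frac12s_jV'_{ij}$ if $j\le a<i$. Entries of the second kind occur twice. Therefore
$$\frac{s}{\sqrt2}\|V\|\le\|\Phi(V)\|=\|\Pi\Phi(V)\|\le t\sqrt a\,\|V\|.\qquad\square$$

LEMMA 3.2. *Let $1\le a\le k\le n$ and $D(a,k)>d$. Then the set $\{x:|x|\le1,\ \sigma_k(x)\le t\}$ lies within distance $\sqrt2\,at$ of a linear subspace of dimension $a-1$.*

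*Proof.* We use the usual maximal volume argument. The set is compact, and we may assume that its span has dimension at least $a$. Choose points $x^1,\dots,x^{a-1}$ in it which span a parallelepiped of maximal $(a-1)$-volume. Let $x^a$ be any point of the set, and let $b$ be its distance from their span.

By maximality, each of $x^1,\dots,x^a$ has distance at least $b$ from the span of the others. Every unit vector $c\in\mathbb R^a$ has an entry of modulus at least $1/\sqrt a$, and hence $|Xc|\ge b/\sqrt a$. Lemma 3.1 now gives $b\le\sqrt2\,at$. □

Let $m$ be the largest integer with $m(m+1)/2\le d$. Then $1\le m<n$, and $(m,m)$ is admissible, so $m\le\kappa$.

LEMMA 3.3. *For $W\in\mathcal S_n$ and $0<r\le1$, the set*
$$E=\{x:\ \tfrac12\le|x|\le1,\ \|\Pi(xx^T-W)\|\le r\}$$
*satisfies, uniformly in $L$ and $W$,*
$$N(E,r)=O(\varphi(r)),\qquad N(E,\sqrt r)=O(r^{-m/2}\ell(r)^n).$$

*Proof.* After enlarging $r$ by a factor less than 4, we may assume $r=4^{-p}$ with an integer $p\ge0$. Put $K=\min\{n,d\}$, so that $m\le K$.

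For $x\in E$ and $1\le k\le K$, let $t_k$ be the least of the numbers $2^{-p},2^{-p+1},\dots,1$ which is at least $\sigma_k(x)$. Set $t_0=\sqrt r$, and $t_k=1$ for $k>K$. If $d<n$, Lemma 3.2 with $(a,k)=(1,d+1)$ shows that $\sigma_{d+1}(x)\ge|x|/\sqrt2>1/4$. Thus, for $1\le k\le n$,

$$\sigma_k(x)\le t_k,\qquad\text{and}\qquad\sigma_k(x)\ge t_k/4\ \text{ unless }t_k=\sqrt r. \tag{3.2}$$

The numbers $\nu_k=\log_2(t_{k+1}/t_k)$, $0\le k\le K$, are nonnegative integers with sum $p$. Fix the vector $\nu$, and let $G$ be the set of those $x\in E$ to which it belongs.

Put $a_k=m$ for $0\le k\le m$. For $m<k\le K$, let $a_k$ be the largest $a$ such that $(a,k)$ is admissible. For these $k$ we have $1\le a_k\le m$ and $D(a_k+1,k)>d$.

By (3.1), any $y,y'\in E$ satisfy $\|J_{(y+y')/2}(y-y')\|\le r$. Since $J_x$ is linear in $x$, it follows that

$$\|J_x(y-y')\|\le r+s|y-y'| \tag{3.3}$$

whenever $x,y,y'$ lie in a subset of $E$ of diameter at most $s$. We now subdivide $G$ in three steps.

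STEP 1: *Down to diameter $t_{m+1}$.* Start with $O(1)$ pieces of diameter at most $t_{K+1}=1$. For $k=K,\dots,m+1$, Lemma 3.2 places $G$ within distance $O(t_k)$ of a subspace of dimension $a_k$. Hence every piece of diameter at most $t_{k+1}$ splits into $O(2^{a_k\nu_k})$ pieces of diameter at most $t_k$.

STEP 2: *Down to diameter $\sqrt r$.* Write $t=t_{m+1}$. Nothing has to be done if $t=\sqrt r$. Otherwise, split every piece into $O(1)$ pieces of diameter at most $t/8$, and fix a point $x$ in one of them. Let $T$ be the span of the right singular vectors of $J_x$ belonging to $\sigma_1(x),\dots,\sigma_m(x)$.

Let $w$ be the difference of two points of this piece, with components $w_T\in T$ and $w_\perp\in T^\perp$. From (3.2) and (3.3),
$$\tfrac t4|w_\perp|\le r+\tfrac t8|w|,$$
and therefore $|w|\le2|w_T|+8\sqrt r$. A grid of width $\sqrt r$ in $T$ thus divides the piece into sets of diameter $O(\sqrt r)$. At the cost of a further constant factor we obtain
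$$O\big((t/\sqrt r)^m\big)=O\Big(\prod_{k=0}^m2^{a_k\nu_k}\Big)$$
pieces of diameter at most $\sqrt r$. Together with Step 1, this shows

$$N(G,\sqrt r)=O\Big(\prod_{k=0}^K2^{a_k\nu_k}\Big). \tag{3.4}$$

STEP 3: *Down to diameter $r$.* Fix $x$ in one of these pieces. Every $y$ in the same piece satisfies $|y-x|\le\sqrt r$ and, by (3.3), $\|J_x(y-x)\|\le2r$. In view of (3.2), the coordinate of $y-x$ along the $k$-th right singular vector of $J_x$ has modulus at most $8r/t_k$. The piece therefore splits into
$$O\Big(\prod_{k=1}^n t_k^{-1}\Big)=O\Big(\prod_{k=0}^K2^{k\nu_k}\Big)$$
sets of diameter at most $r$. Hence

$$N(G,r)=O\Big(\prod_{k=0}^K2^{(a_k+k)\nu_k}\Big). \tag{3.5}$$

It remains to sum over $\nu$. There are at most $(p+1)^K$ such vectors, and $a_k\le m$, so (3.4) yields the second assertion.

For $k<m$ we have $a_k+k<2m\le2\kappa$. The pairs $(a_k,k)$ with $m\le k\le K$ are admissible and include all optimal pairs. Consequently $a_k+k=2\kappa$ for exactly $\mu$ indices, and $a_k+k\le2\kappa-1$ on the set $R$ of the other indices. The bound (3.5) is therefore
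$$O\Big(2^{2\kappa p}\prod_{k\in R}2^{-\nu_k}\Big).$$
Once the $\nu_k$ with $k\in R$ are fixed, at most $(p+1)^{\mu-1}$ choices remain. Summing the geometric series gives $N(E,r)=O(2^{2\kappa p}(p+1)^{\mu-1})=O(\varphi(r))$. □

PROPOSITION 3.1. *Let $0<r\le1$ and $F(r)=\{x:|x|\le2,\ \|\Pi(xx^T-U^0)\|\le r\}$. Then*
$$N(Z(r),r)=O(\varphi(r)),\qquad N(F(r),\sqrt r)=O(r^{-m/2}\ell(r)^n).$$

*Proof.* Divide $F(r)$ into a part on which $|x|\le\sqrt r$ and the shells $s/2\le|x|\le s$, where $s\in\{2,1,\frac12,\dots\}$ and $s\ge\sqrt r$. On the first part, the vectors $x$ form a set of diameter $O(\sqrt r)$ and the matrices $xx^T$ a set of diameter $O(r)$.

On a shell, apply Lemma 3.3 to $x/s$, with $U^0/s^2$ and $r/s^2$ in place of $W$ and $r$. The shell is covered by $O(s^mr^{-m/2}\ell(r)^n)$ sets of diameter at most $\sqrt r$. It is also covered by $O(s^{2\kappa}\varphi(r))$ sets of diameter at most $r/s$, on each of which $xx^T$ varies by at most $2r$ because of (3.1).

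Summation over $s$ proves the second assertion and shows that
$$N(\{xx^T:x\in F(r)\},r)=O(\varphi(r)).$$
By Lemma 2.1, every matrix in $U(Z(r))$ is within $\sqrt n\,r$ of some $xx^T$ with $x\in F(\sqrt n\,r)$. Since $U$ is an isometry, the first assertion follows for $r\le1/\sqrt n$. For larger $r$ it is trivial, because $Z(r)$ has diameter at most 4. □

For the same reason, the first estimate remains valid for $1\le r\le4\sqrt d$.

## 4. Iteration bounds and an implementable algorithm

PROPOSITION 4.1. *Consider a program in $\mathcal C(n,d)$ and points $z^0,z^1,\dots$ of $P$ with $|z^i-z^j|\ge\delta(z^j)/\sqrt d$ for all $i>j$. For $0<\varepsilon\le1$, the number of indices $j$ with $\delta(z^j)>\varepsilon$ is $O(\varphi(\varepsilon))$. In particular, this holds for the basic scheme with either of the cuts (1.2).*

*Proof.* We have $\delta\le2$ on $P$. The points with $r/2<\delta(z^j)\le r$ belong to $Z(r)$ and are more than $r/(2\sqrt d)$ apart. By Proposition 3.1 there are $O(\varphi(r))$ of them. Sum over those $r\in\{2,1,\frac12,\dots\}$ which exceed $\varepsilon$. □

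The subproblems of the basic scheme are nonconvex. To obtain linear ones, Algorithm 2 of Horst and Raber (1998) selects a polytope of least LP value, with solution $z^j$, and replaces it by its nonempty intersections with the $2d$ halfspaces
$$\pm(z_i-z_i^j)\ge\delta(z^j)/\sqrt d .$$
These polytopes overlap, and a cut is not passed on to other branches. Proposition 4.1 therefore does not apply. In fact, its conclusion can fail.

EXAMPLE 4.1. Let $U(z)=\operatorname{diag}(1,z_1,z_2)$, $P=[0,1]^2$ and $h^Tz=-z_1$. Then $\delta(z)=\max\{z_1,z_2\}$ on $P$, and the origin is the only feasible point.

Put $b_i=(1-1/\sqrt2)^i$ and $R_i=[0,b_i]\times[0,1]$. If the LP solver returns the optimal vertex $(b_i,0)$ of $R_i$, the successors of $R_i$ are $R_{i+1}$ and $R_i'=[0,b_i]\times[b_i/\sqrt2,1]$. Let it return the optimal vertex $(b_i,1)$ of $R_i'$.

The list always contains some $R_i$. Every iterate thus has a negative objective value, and the algorithm does not stop. If a box has LP value at most $-b<0$, then so do its ancestors, and each step leading to it shortened a side by at least $b/\sqrt2$. Only finitely many such boxes are generated. Hence every $R_i$ and every $R'_i$ is eventually selected, and the infeasible point $(0,1)$ is an accumulation point of the iterates.

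Thus Proposition 5.1(ii) of Horst and Raber (1998), which asserts optimality of all accumulation points, does not hold for arbitrary choices among optimal vertices. Its proof passes to a subsequence of nested polytopes, and such a subsequence need not exist. Their Proposition 4.2 on the basic scheme is unaffected.

Ordinary dyadic subdivision restores both convergence and the rate. For a cube $Q$ which meets $P$, let $z_Q$ be any minimizer of $h^Tz$ over $P\cap Q$.

ALGORITHM A

**Initialization:** Choose a cube $Q^0\supset P$ of edge length 4. Set $\mathcal Q\leftarrow\{Q^0\}$, $j\leftarrow0$.

**While** $\mathcal Q\ne\emptyset$ **do**

1. Remove from $\mathcal Q$ a cube $Q$ with least $h^Tz_Q$, and set $z^j\leftarrow z_Q$.
2. **If** $\delta(z^j)=0$, stop: $z^j$ is optimal.
3. **If** $\delta(z^j)\le\operatorname{diam}Q$, halve all edges of $Q$ and add to $\mathcal Q$ those of the $2^d$ subcubes which meet $P$.
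4. Set $j\leftarrow j+1$.

**end while.** If the loop ends with $\mathcal Q=\emptyset$, the program is infeasible.

PROPOSITION 4.2. *For a program in $\mathcal C(n,d)$ and $0<\varepsilon\le1$, Algorithm A has $O(\varphi(\varepsilon))$ iterates with $\delta(z^j)>\varepsilon$. Every accumulation point of its iterates is an optimal solution.*

*Proof.* A cube which is dropped without subdivision lies in the open ball of radius $\delta(z^j)$ about $z^j$ and contains no feasible point. Hence $h^Tz^j$ never exceeds the optimal value.

Let $j>0$ and $\delta(z^j)>\varepsilon$. Let $Q'$ be the parent of the selected cube, and let $r$ be its diameter. Then $\delta(z_{Q'})\le r$, so $Q'$ meets $Z(r)$. Lemma 2.1 gives $\varepsilon<\delta(z^j)\le2r$. By Proposition 3.1, only $O(\varphi(r))$ grid cubes of diameter $r$ meet $Z(r)$. Summing over the diameters $r>\varepsilon/2$ proves the bound. In an infinite run we therefore have $\delta(z^j)\to0$, so accumulation points are feasible and hence optimal. □

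## 5. Lower bounds

A lower bound for arbitrary centers does not follow from a covering estimate alone. A center far from $\mathcal U_n$ has a large ball, which might contain many nearly unary points. We exclude this by using points which are orthogonal projections of unary matrices.

LEMMA 5.1. *Assume $\|U(z)-E_{11}\|\le1/3$ on $P$. Let $G$ be a compact subset of a $k$-dimensional affine subspace of $\mathbb R^n$, with $x_1\ge3/4$ on $G$, and let $\eta>0$. Suppose that for each $x\in G$ there is a point $z(x)\in P$ such that $U(z(x))-xx^T$ has norm at most $\eta$ and is orthogonal to all $U(y)-U(y')$, $y,y'\in P$. Then at least $\operatorname{vol}_k(G)/(3\eta)^k$ balls $B(y)$, $y\in P$, are needed to cover the points $z(x)$.*

*Proof.* Fix $y\in P$. The largest eigenvalue $\lambda$ of $U(y)$ is at least $2/3$, and the others are at most $1/3\le\lambda/2$. Write $U(y)=X_0+R$, where $X_0=\lambda uu^T$, $|u|=1$ and $Ru=0$. If $x_\perp$ is the component of $x$ orthogonal to $u$, then
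$$\|xx^T-X_0\|^2=(|x|^2-\lambda)^2+2\lambda|x_\perp|^2,\qquad 2x^TRx\le\lambda|x_\perp|^2 .$$
Since $\|R\|\ge\rho(y)$, it follows that

$$\|U(y)-xx^T\|^2=\|R\|^2+\|xx^T-X_0\|^2-2x^TRx\ge\rho(y)^2+\tfrac12\|xx^T-X_0\|^2. \tag{5.1}$$

If $z(x)\in B(y)$, the orthogonality assumption bounds the left side of (5.1) by $\rho(y)^2+\eta^2$. Thus $\|xx^T-X_0\|\le\sqrt2\,\eta$. For two such points $x,x'$ we have $|x+x'|\ge\sqrt2$, and (3.1) gives
$$|x-x'|\le\|xx^T-x'x'^T\|\le2\sqrt2\,\eta .$$
The points of $G$ served by one ball therefore lie in a $k$-dimensional cube of edge length $3\eta$. □

PROPOSITION 5.1.

(i) *For every sufficiently small $\varepsilon>0$ there is a program in $\mathcal C(n,d)$, with $P$ a box and $\delta>\varepsilon$ on $P$, for which every $\varepsilon$-certificate has $\Omega(\varepsilon^{-\kappa})$ balls. This many balls are needed even to cover $\{z\in P:U(z)\succeq0\}$.*

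(ii) *Suppose that some optimal pair has $a<k$, as is the case for $2\le d\le n$. Then there is one feasible program in $\mathcal C(n,d)$, with $P$ a box, whose $\varepsilon$-certificates have $\Omega(\varepsilon^{-\kappa})$ balls for all sufficiently small $\varepsilon$.*

*Proof.* Let $(a,k)$ be an optimal pair, and set
$$I=\{(i,j):1\le i\le a,\ i\le j\le k\},\qquad H=\sum_{j>a}E_{jj},\qquad\beta=\frac1{3n}.$$
We have $|I|=D(a,k)\le d$ and $a\le m<n$. For $(i,j)\in I$ take the basis matrix $E_{ii}$ if $i=j$, and $(E_{ij}+E_{ji})/\sqrt2$ otherwise. If $|I|<d$, extend this system orthonormally and fix the additional variables at zero. Bounds on the entries of $M=U(z)$ at the positions in $I$ then define a box $P$.

Below, $x=u+v$, where $u\in\operatorname{span}(e_1,\dots,e_a)$ and $v\in\operatorname{span}(e_{a+1},\dots,e_k)$. We define $z(x)$ by
$$U(z(x))=U^0+uu^T+uv^T+vu^T=xx^T+U^0-vv^T .$$
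In both parts $U^0$ is a multiple of $H$. The matrix $U^0-vv^T$ then vanishes at the positions in $I$, so the orthogonality assumption of Lemma 5.1 holds.

(i) Let $\varepsilon\le\beta/2$ and $U^0=2\varepsilon H$, let $h$ be arbitrary, and define $P$ by
$$|(M-E_{11})_{ij}|\le\beta\quad(i\le j\le a),\qquad |M_{ij}|\le\beta\sqrt\varepsilon\quad(i\le a<j\le k).$$
All entries of $M-E_{11}$ have modulus at most $\beta$, whence $\|M-E_{11}\|\le1/3$.

The principal submatrix of $M-\varepsilon I_n$ with indices $1,n$ has diagonal entries $M_{11}-\varepsilon\ge3/4$ and $\varepsilon$. Its off-diagonal entry has modulus at most $\sqrt\varepsilon/6$, so it is positive definite. By interlacing, $\lambda_{n-1}(M)>\varepsilon$. Hence $\delta>\varepsilon$ on $P$, and a certificate has to cover all of $P$.

Let $G$ be given by $|u-e_1|\le\beta/3$ and $|v|\le\beta\sqrt\varepsilon/2$. For $x\in G$ we have $z(x)\in P$ and $0\preceq U^0-vv^T\preceq2\varepsilon H$. Thus $U(z(x))\succeq0$, and Lemma 5.1 applies with $\eta=2\sqrt n\,\varepsilon$. Since $\operatorname{vol}_k(G)=\Omega(\varepsilon^{(k-a)/2})$, the number of balls is
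$$\Omega(\varepsilon^{(k-a)/2-k})=\Omega(\varepsilon^{-\kappa}).$$

(ii) Let $a<k$, $U^0=0$ and $h^Tz=M_{1k}$, and define $P$ by $|(M-E_{11})_{ij}|\le\beta$ for $(i,j)\in I$. Again $\|M-E_{11}\|\le1/3$ on $P$, and $M=E_{11}$ is feasible.

Let $\sqrt\varepsilon\le\beta/5$. If $z\in P$ and $\delta(z)\le\varepsilon$, then $M+\varepsilon I_n\succeq0$. As $M_{kk}=0$, this implies $M_{1k}^2\le(M_{11}+\varepsilon)\varepsilon\le2\varepsilon$. Hence $v_\varepsilon\ge-\sqrt{2\varepsilon}$.

Let $G$ be given by $|u-e_1|\le\beta/3$ and $|v+3\sqrt\varepsilon\,e_k|\le\sqrt\varepsilon$. For $x\in G$ we have $z(x)\in P$ and
$$h^Tz(x)=u_1v_k\le-\tfrac{17}{9}\sqrt\varepsilon<v_\varepsilon .$$
Every $\varepsilon$-certificate covers these points. Lemma 5.1 with $\eta=16\varepsilon$ gives the same count as before. □

COROLLARY 5.1. *On $\mathcal C(n,d)$, as $\varepsilon\to0$, the worst-case size of a smallest $\varepsilon$-certificate is $\Omega(\varepsilon^{-\kappa})$ and $O(\varphi(\varepsilon))$. The same holds for the worst-case iteration numbers of the basic scheme and of Algorithm A, when they are stopped as soon as $\delta(z^j)\le\varepsilon$. For $4\le d\le n$, all three quantities are $\Theta(\varepsilon^{-(d+1)/2})$.*

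*Proof.* Both methods produce an $\varepsilon$-certificate with one ball per iteration. Apply Propositions 4.1, 4.2 and 5.1 and Lemma 2.2. □

REMARK 5.1. The logarithm in $\varphi$ cannot always be omitted. For $n=3$, $d=4$, the optimal pairs are $(1,3)$ and $(2,2)$, so $\varphi(\varepsilon)=\varepsilon^{-2}\ell(\varepsilon)$. Take $U^0=2\varepsilon E_{33}$ and four free entries, subject to
$$|M_{11}-1|,\ |M_{12}|,\ |M_{22}|\le\beta,\qquad|M_{13}|\le\beta\sqrt\varepsilon .$$
As above, $\delta>\varepsilon$ on $P$. Let $U(z(x))$ agree with $xx^T$ in the free entries, and define $G$ by
$$|x_1-1|,\ |x_2|\le\beta/3,\qquad|x_3|\le\beta\sqrt\varepsilon/2,\qquad|x_2x_3|\le\varepsilon .$$
For small $\varepsilon$ this set has volume $\Omega(\varepsilon\ell(\varepsilon))$. Lemma 5.1 with $\eta=3\varepsilon$ yields $\Omega(\varphi(\varepsilon))$ balls.

The variants (V2) and (V4) of Horst and Raber (1998), which performed best in their tests, also use Ramana's cuts. These are not ball cuts, but for $n>d$ they can lower the exponent by at most $1/2$.

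PROPOSITION 5.2. *Let $n>d$. For every sufficiently small $\varepsilon>0$ there is a program in $\mathcal C(n,d)$ on which Ramana's algorithm and all four variants (V1)–(V4), run with tolerance $\varepsilon$, perform $\Omega(\varepsilon^{-d/2})$ iterations.*

*Proof.* With $\beta=1/(3n)$, let
$$U(z)=E_{11}+2\varepsilon\sum_{j>1}E_{jj}+\sum_{i=1}^dz_i\frac{E_{1,i+1}+E_{i+1,1}}{\sqrt2},\qquad P=[-\beta\sqrt\varepsilon,\beta\sqrt\varepsilon\,]^d .$$
A Schur complement and interlacing give $\varepsilon<\lambda_1(U(z))\le\lambda_{n-1}(U(z))\le2\varepsilon$ on $P$. Thus all of $P$ has to be discarded, and the cuts for a negative eigenvalue are never generated.

Ramana's remaining cut at a vertex $y$ is
$$\lambda_{n-1}(U(y))+\sum_i\tau_i\,\lambda_1(U(w^i)-U^0)\le0 .$$
Here the $w^i$ are the extreme directions of the basis cone, and $z=y+\sum_i\tau_iw^i$ with $\tau\ge0$. If $z$ violates this cut, superadditivity of $\lambda_1$ gives
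$$-|z-y|/\sqrt2=\lambda_1(U(z)-U(y))>-2\varepsilon .$$
Since also $\rho(y)\le2\sqrt n\,\varepsilon$, each iteration discards a set of volume $O(\varepsilon^d)$. The volume of $P$ is $\Omega(\varepsilon^{d/2})$. □

## 6. All-quadratic problems and partitioning in the original space

Consider a bounded all-quadratic problem in $n-1$ variables whose constraints include $c\ge1$ linearly independent quadratic equations. Adjoin the constant $x_1=1$ and replace $xx^T$ by a matrix variable. The equations define a linear subspace of $\mathcal S_n$ of dimension $d=n(n+1)/2-c$. After scaling the variables, we obtain a program in $\mathcal C(n,d)$ with

$$U^0=0,\qquad U(z)_{11}=1\ \text{ on }P. \tag{6.1}$$

This structure lowers the exponent by exactly one.

PROPOSITION 6.1. *Let $d\ge2$. For the programs in $\mathcal C(n,d)$ which satisfy (6.1), Propositions 4.1 and 4.2 hold with $\varepsilon\varphi(\varepsilon)$ in place of $\varphi(\varepsilon)$, and Proposition 5.1(i) holds with $\varepsilon^{1-\kappa}$ in place of $\varepsilon^{-\kappa}$.*

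*Proof.* Let $r\le1/4$, and let $S\subset Z(r)\cap P$ have pairwise distances at least $r$. By (6.1), the points $tz$ with $z\in S$ and $t\in[\frac12,1]\cap r\mathbb Z$ lie in $Z(r)$ and are at least $r/2$ apart. There are at least $|S|/(4r)$ of them. Proposition 3.1 therefore gives $N(Z(r)\cap P,r)=O(r\varphi(r))$. The proofs in Section 4 use only the sets $Z(r)\cap P$, and the sums there remain geometric because $\kappa\ge3/2$.

For the lower bound, modify the construction in Proposition 5.1(i). Replace $U^0$ by $0$ and the basis matrix $E_{11}$ by the normalization of $E_{11}+2\varepsilon H$, and fix $M_{11}=1$. The matrices obtained are exactly the former ones with $M_{11}=1$. Restrict $G$ to $u_1=1$ and apply Lemma 5.1 in dimension $k-1$. □

Horst and Raber close their paper by proposing partitions of the original space. Rectangular methods of this kind are well known (cf. Al-Khayyal et al., 1995). Proposition 3.1 shows that a simple one escapes the lower bounds of Section 5.

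PROPOSITION 6.2. *For a program in $\mathcal C(n,d)$ and $0<\varepsilon\le1$, it suffices to solve $O(\varepsilon^{-m/2}\ell(\varepsilon)^n)$ linear programs in order to prove infeasibility or to find a point $z\in P$ with $\delta(z)\le\varepsilon$ whose objective value is at most the optimal one. The exponent satisfies $m/2\le\kappa/2$ and $m/2<\sqrt{d/2}$.*

*Proof.* For a cube $Q\subset\mathbb R^n$ with center $q$ and diameter $s$, minimize $h^Tz$ subject to
$$z\in P,\qquad x\in Q,\qquad\big|(U(z)-qx^T-xq^T+qq^T)_{ij}\big|\le s^2\quad\text{for all }i,j .$$
We have $xx^T-qx^T-xq^T+qq^T=(x-q)(x-q)^T$. Hence every pair $(z,x)\in P\times Q$ with $U(z)=xx^T$ is feasible for this LP. Conversely, every feasible pair satisfies $\|U(z)-xx^T\|\le2ns^2$.

Start from $[-2,2]^n$ and subdivide all cubes with a feasible LP until $2ns^2\le\varepsilon$. If no such cube is left, the program is infeasible. Otherwise the best solution on the last level has the required properties.

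Once $2ns^2\le1$, a feasible pair has $|x|^2\le3$, so its cube meets $F(2ns^2)$. By Proposition 3.1 there are $O(s^{-m}\ell(s)^n)$ such cubes of diameter $s$. Summing over the levels gives the bound. The last assertion follows from $m\le\kappa$ and $m^2<2d$. □

## 7. Conclusion

For fixed $n$ and $d<n(n+1)/2$, the convergence theorem for the basic scheme of Horst and Raber can be sharpened to a rate with exponent $\kappa(n,d)$. This exponent is best possible for balls that are centered in $P$ and free of unary matrices. Exact distances, better inscribed polytopes and semidefinite cuts cannot lower it. For $d\le n$ it equals $(d+1)/2$, whereas partitioning in the original space achieves an exponent below $\sqrt{d/2}$.

We have not determined the exact power of the logarithm for all $(n,d)$ with $\mu>1$, nor the growth of the constants with $n$ and $d$. The lower bounds do not cover cuts from general convex sets free of unary matrices, such as the cones of Bienstock et al. (2020).
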